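# Optimal finite-time annealing of genetic algorithms: the worst-case convergence exponent and a law relating running time to population size

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how a scaled genetic algorithm should be annealed if it is stopped after $T$ generations and must then hold a global optimum. The algorithm acts on $s$ strings of length $\ell$ over $\alpha$ letters. It uses crossover, multiple-spot mutation with uniform change of letters, and proportional selection on scaled fitness values. Its schedules are fixed in advance but need not be monotone, and it keeps no archive.

For $s>\ell$, an explicit schedule gives error $O(T^{1-s/\ell})$ for every fitness function. This exponent is optimal in the worst case: on one fixed three-valued function, no schedule for mutation, crossover and power-law selection does better. For $s\le\ell$, no positive exponent holds for all functions.

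We then estimate the least number $N$ of evaluations that guarantees error $1/10$ for all fitness functions. Here the scalings must be unbounded, or crossover must treat all spots alike. For superpolynomial $s\le 2^{\ell-1}$, we obtain $(\alpha-1)N^{-1/\ell}\sim 1-s^{-1/\ell}$.

Finally, we give a fixed binary function on which every power-law schedule without crossover needs $\ell^{(1-o(1))\ell}$ evaluations if $\ln s=\ell^{o(1)}$. With uniform crossover and a population of linear size, $2^{O(\ell)}$ evaluations suffice.

*Keywords:* Scaled genetic algorithms; Optimal annealing schedules; Stopping criteria; Population size; Crossover

## 0. Introduction

Schmitt [16] proved that a suitably scaled genetic algorithm converges to global optima for every fitness function once the population size $s$ exceeds the genome length $\ell$. This realized a program of Davis and Principe [9]. The theorem is asymptotic. Schmitt named as an outstanding problem the analogue of Catoni's theory of simulated annealing [5]: stop after finitely many steps and find the best schedule for that purpose.

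We treat this problem in its worst-case form for multiple-spot mutation. The algorithm is given in Table 1. As in [16], its output is the final population, so it has to find an optimum and also keep it.

**Table 1**

| | |
|---|---|
| Start | Draw $s$ creatures independently and uniformly. |
| Step $t=1,\dots,T$ | Apply crossover, mutation and selection, with parameters depending on $t$. |
| Output | The population after step $T$. |

We obtain the following results under the conventions of Section 2.

1. **An explicit schedule** (Theorem 3.1.2). Let $s>\ell$. The mutation rate $\mu(t)\sim(\alpha-1)(\ell t)^{-1/\ell}$, with sufficiently strong selection and annealed crossover, gives error $O(T^{1-s/\ell})$ for every fitness function. By comparison, the rate of order $t^{-1/(\ell s)}$ in [16] leaves an error of order at least $T^{-1/\ell}$ whenever the optimum is unique. Indeed, with that probability the last mutation spoils the first spot of every creature.

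2. **Optimality of the exponent** (Theorem 3.2.1). On one fixed three-valued function, no power-law scaled algorithm has a larger exponent, even if it is tuned to this function and to $T$. For $s\le\ell$, the worst-case exponent is zero. In this sense the population size $\ell+1$ of [16] is exactly critical.

3. **Running time and population size** (Theorem 3.3.1). Suppose the scalings are unbounded or crossover treats all spots alike, and let $9\ell\ln(\alpha\ell)\le s\le2^{\ell-1}$. A guarantee for all fitness functions then costs
$$\Big(\frac{\alpha-1}{1-s^{-1/\ell}}\Big)^{\ell}$$
evaluations, up to a constant factor and a change of $s$ by a factor $O(\ell\ln(\alpha\ell))$. For fixed $\alpha$ and polynomial $s$, this is $\ell^{(1-o(1))\ell}$.

4. **A use for crossover** (Theorems 4.1.1 and 4.2.1). The bounds above are attained without crossover. On a particular binary function, however, crossover lowers the cost from $\ell^{(1-o(1))\ell}$ to $2^{O(\ell)}$. The lower bound covers all crossover-free power-law schedules with $\ln s=\ell^{o(1)}$.

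Let us discuss earlier work. Trouvé [17] extended Catoni's optimal exponent to generalized annealing. Cerf [6,7] applied large deviations to genetic algorithms and showed that the exponent grows at least linearly with the population size. These results concern a prescribed one-parameter family of transition matrices under monotone cooling, and the critical population size depends on the problem. Here the three operators vary independently and arbitrarily in time.

Rudolph [14] and Aytug and Koehler [1] study the best creature ever seen, so that losing it costs nothing. The $\ell^\ell$ running time of an elitist algorithm with mutation rate $1/\ell$ on a trap function is due to Droste et al. [10]. We compare fitness functions through stochastic monotonicity, in the manner of Borisovsky and Eremeev [3]. The limit that retention of the best creature places on the mutation rate is the familiar error threshold; see [8,13]. Jansen and Wegener [12] separate algorithms with and without crossover in regard to first hitting times. Brandenberger et al. [4] obtain a trade-off between time and pool size for parity learning with problem-specific operators.

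Our upper bounds in Section 3 are elementary, finite-time versions of the flow estimate in [16, Theorem 3.3.2]. The main contribution consists of the lower bounds. They rest on one observation: to prefer one of two distant, almost equally fit creatures, the algorithm must compare them, and parameters that make the comparison likely also make the algorithm forget its outcome.

## 1. Notation and preliminaries

### 1.1. Creatures and populations

Let $\alpha,\ell,s\ge2$. The alphabet is $\mathscr A=\{0,\dots,\alpha-1\}$, the set of creatures is $\mathscr C=\mathscr A^\ell$, and a population is an element of $\mathscr C^s$. It is *uniform* if its creatures are all equal. Positions in a creature are called *spots*, and $\Delta$ is the Hamming distance. Throughout,
$$x=(0,\dots,0),\qquad y=(\alpha-1,\dots,\alpha-1).$$
The *mirror image* $\bar c$ of $c$ is obtained by replacing each letter $i$ by $\alpha-1-i$. Thus $\bar x=y$.

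### 1.2. A correlation inequality

We use Harris' inequality [11]. If $E$ is an increasing event and $E'$ a decreasing event in finitely many independent real random variables, then $P(E\cap E')\le P(E)P(E')$.

## 2. The genetic operators

### 2.1. Mutation

In step $t$, every spot of every creature changes independently with probability $\mu(t)\in[0,\frac12]$ to a uniformly chosen different letter. This is multiple-spot mutation with $\mu_0=1$ in the notation of [16].

Equivalently, each letter is *redrawn* uniformly from $\mathscr A$ with probability $\alpha\mu(t)/(\alpha-1)$. Consecutive mutations therefore compose to a mutation with *accumulated rate* $p\le1-1/\alpha$, where
$$1-\frac{\alpha p}{\alpha-1}=\prod_t\Big(1-\frac{\alpha\mu(t)}{\alpha-1}\Big).$$
For $\alpha=2$ and $0\le M\le\frac12$, this gives
$$\sum_t\mu(t)\ge M\ \Longrightarrow\ p\ge\tfrac12(1-e^{-2M})\ge M/2.\tag{1}$$

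### 2.2. Crossover

A *crossover* is given by a random array $J(\sigma,\lambda)\in\{1,\dots,s\}$, drawn independently of everything else. The new creature $\sigma$ receives at spot $\lambda$ the letter which the old creature $J(\sigma,\lambda)$ has at that spot. The law of the array may depend on $t$ in any way.

This includes one-cutpoint, two-cutpoint, uniform and gene-lottery crossover [16, Sections 2.4, 2.5] at any rate. A crossover is *exchangeable* if its law is invariant under permutations of the spots. The identity, uniform crossover and gene-lottery crossover are exchangeable.

**Lemma 2.2.1.** *Apply a finite sequence of crossovers and of mutations with rates at most $1-1/\alpha$ to the uniform population of $c$. Let $p$ be the accumulated rate. Let $a(c)$, $a'(c)$ and $\beta(c)$ be the probabilities that the result contains $x$, contains $y$, and contains both. Then we have:*

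1. $a'(c)=a(\bar c)$ *and* $\beta(c)=\beta(\bar c)$.
2. $\beta(c)\le s(1-p)^\ell\min\{a(c),a'(c)\}$.
3. $\beta(c)\le s^2\big(p(1-p)/(\alpha-1)\big)^\ell$.
4. *Suppose the crossovers are exchangeable and $\Delta(c,x)\ge\Delta(c',x)$. Then the results $(c_\sigma)$ and $(c'_\sigma)$ obtained from $c$ and $c'$ can be coupled so that $\Delta(c_\sigma,x)\ge\Delta(c'_\sigma,x)$ for all $\sigma$.*

**Proof.** Both operators commute with mirroring, which gives (1).

Condition on the crossover arrays. Each final creature then has the law of a mutant of $c$ at rate $p$. Let $\pi,\pi'$ be its probabilities of being $x$ and $y$. Both are at most $(1-p)^\ell$. Also $\pi\pi'\le(p(1-p)/(\alpha-1))^\ell$, since $x$ and $y$ differ at every spot.

The mutation kernel on $\mathscr A$ is a mixture of the identity and the uniform law, so it is stochastically increasing. Realize each mutation by applying the quantile function to an independent uniform variable. All final letters are then non-decreasing in these variables. Hence the presence of $x$ is a decreasing event and the presence of $y$ an increasing one. Their conditional probabilities are at most $s\pi$ and $s\pi'$. Harris' inequality, followed by averaging over the arrays, gives (2) and (3).

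For (4), exchangeability allows us to permute the spots of $c'$. We may therefore assume that $c'$ has the letter $0$ wherever $c$ does. If both runs use the same arrays and the same redraws, this property passes to all corresponding creatures. □

### 2.3. The fitness function and selection

A fitness function is a map $f:\mathscr C\to(0,\infty)$. Selection in step $t$ makes $s$ independent draws from the current population, with probabilities proportional to $\phi_t(f(c))$. The *scaling* $\phi_t:(0,\infty)\to(0,\infty)$ is non-decreasing.

*Power-law scaling* means $\phi_t(v)=v^{g(t)}$ with $g(t)\ge0$. We also admit $g(t)=\infty$, called *take-the-best*, in which each draw is uniform among the fittest creatures present. It counts as an unbounded scaling.

Let $\mathrm{err}_T(f)$ be the probability that the population after step $T$ contains no maximizer of $f$. Replacing the last selection by take-the-best cannot increase this error. In all lower bounds, we therefore assume that the last selection is take-the-best.

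## 3. Finite-time convergence of scaled genetic algorithms

### 3.1. An explicit schedule

For non-constant $f$, let $\rho>1$ be the ratio of its two largest values. Under power-law scaling, put
$$\xi_t=s^2\rho^{-g(t)}+P(\text{the crossover in step }t\text{ is not the identity}).$$
For take-the-best without crossover, $\xi_t=0$ for every $f$. Let $e_t\ge\mathrm{err}_t(f)$ be the probability that *some* creature is non-optimal after step $t$.

**Proposition 3.1.1.** *With $\mu=\mu(t)$, we have*
$$e_t\le\Big(1-\big(\tfrac{\mu}{\alpha-1}\big)^\ell\Big)^se_{t-1}+\big(1-(1-\mu)^\ell\big)^s+\xi_t.\tag{2}$$

**Proof.** Every creature mutates into a given optimum with probability at least $(\mu/(\alpha-1))^\ell$. This accounts for the first term. If all creatures are optimal and crossover is the identity, then all $s$ creatures must mutate for the optimum to disappear. This gives the second term. If an optimum is present after mutation, each draw is non-optimal with probability at most $s\rho^{-g(t)}$. □

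**Theorem 3.1.2.** *Let $s>\ell$ and $t_0=(2\alpha-2)^\ell$. Suppose that*
$$\mu(t)=(\alpha-1)\big(\ell(t+t_0-1)\big)^{-1/\ell},\qquad \xi_t\le(t+t_0)^{-s/\ell}.$$
*Then, for all $T\ge1$,*
$$e_T\le2\big((\alpha-1)\ell\big)^s\,T^{1-s/\ell}.$$

**Proof.** The choice of $t_0$ ensures $\mu(t)\le\frac12$. Put $K=((\alpha-1)\ell)^s$ and $n=t+t_0-1$.

The coefficient of $e_{t-1}$ in (2) is at most $e^{-s/(\ell n)}\le(n/(n+1))^{s/\ell}$. The second term is at most $(\ell\mu)^s\le K(n+1)^{-s/\ell}$. Hence $z_t=(t+t_0)^{s/\ell}e_t$ satisfies $z_t\le z_{t-1}+2K$. Since $z_0\le K$, we obtain $z_T\le2K(T+t_0)$, and the claim follows. □

The condition on $\xi_t$ permits logarithmic growth of $g(t)$. The proof also applies to the population-dependent fitness functions of [16, Section 2.6], with the constant $\rho_2(f)$ defined there in place of $\rho$.

### 3.2. The optimal exponent

**Theorem 3.2.1.** *Fix $\alpha,\ell,s$, and let $\gamma>0$ satisfy $\gamma\ge s/\ell-1$. There exist a three-valued fitness function $f$ and a constant $c_0>0$ such that*
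$$\mathrm{err}_T(f)\ge c_0T^{-\gamma}$$
*for every $T\ge1$ and all schedules of mutation, crossover and power-law selection.*

**Proof.** Put $\vartheta=1/(1+\gamma)$, so that $\vartheta<1$ and $\vartheta\le\ell/s$. For a number $\theta\in(\vartheta,1)$ to be chosen in Part 5, let
$$f(x)=2^{1/\theta},\qquad f(y)=2,\qquad f(c)=1\ \text{ otherwise}.$$
Constants $C,c_1>0$ depend only on $\alpha,\ell,s,\gamma$, and $C$ may change from line to line. At the cost of a factor $\alpha^{-s\ell}$, we assume that the initial population consists of copies of $y$.

*Part 1: Splitting the selection operator.* Let $w_1,\dots,w_s$ be the probabilities for one draw. The index vector $\omega\in\{1,\dots,s\}^s$ is drawn with probability $S(\omega)=\prod_iw_{\omega_i}$. It is constant with probability $Z=\sum_\sigma w_\sigma^s\ge s^{1-s}$, cf. [16, Proposition 2.6.1].

Let $S^0$ be $S$ conditioned on $\omega$ being constant. With $\eta=s^{-s}\le Z/2$, define the probability law $S^1$ by
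$$S=\eta S^0+(1-\eta)S^1.$$
Independent coins of bias $\eta$ can now decide which of the two laws is used in each step. We condition on these coins until Part 5.

Cut time after every step that uses $S^0$. This produces *blocks*, each beginning and ending in a uniform population, and possibly one incomplete block at the end. Consider a block of $n$ steps, and put
$$m=\min\Big\{1,\sum_{t\text{ in the block}}\mu(t)\Big\},\qquad m_0=\frac1{2s\ell}.$$
Let $\zeta$ be the probability that the block, started from $x$, does not end in $x$. Define $\zeta'$ in the same way for $y$.

*Part 2: Mutation forces losses.* Suppose $m>0$, and take the shortest final segment of the block whose rates sum to at least $m$. Its rates sum to at most $3/2$, and one of them is at least $m/n$.

After that mutation, all creatures have the letter $\alpha-1$ at spot 1 with probability at least $(m/(\alpha n))^s$. With probability at least $4^{-3s/2}$, this spot does not mutate again in any creature. Hence, from any starting population, and also for an incomplete block,
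$$P(x\text{ is absent at the end})\ge c_1(m/n)^s.\tag{3}$$
In particular,
$$m^\ell\le Cn^\ell\zeta^{\ell/s}\le Cn^\ell\zeta^\vartheta.\tag{4}$$

*Part 3: Losing $y$ is not much easier than losing $x$.* Consider a population with $k$ copies of $y$ and $s-k$ creatures of fitness 1. Compare it with a population having $x$ in these $k$ places and fitness 1 elsewhere. Write $S_y,S_x$ for the two selection laws.

For $g(t)=\infty$ or $k=0$, the laws agree. Otherwise put $R=2^{g(t)}$. Each of the $k$ distinguished indices is at least as likely in the second population as in the first. For the other indices,
$$\frac1{kR^{1/\theta}+s-k}\ge\Big(\frac1{kR+s-k}\Big)^{1/\theta}.$$
Thus $S_y(\omega)\le S_x(\omega)^\theta$.

The laws $S^0,S^1$ arise from $S$ through multiplication by
$$\frac{\mathbf 1_{\omega\text{ constant}}}{Z}\qquad\text{and}\qquad\frac{1-\mathbf 1_{\omega\text{ constant}}\,\eta/Z}{1-\eta}.$$
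The non-zero values of these factors lie in a compact subinterval of $(0,\infty)$ depending only on $s$. Moreover, $Z$ is a continuous function of $1/R\in[0,1]$. The two values of $Z$ therefore approach each other as $\theta\to1$, uniformly in $g(t)$. It follows that
$$S^i_y(\omega)\le a_\theta\,S^i_x(\omega)^\theta\quad(i=0,1),\tag{5}$$
where $a_\theta\ge1$ and $a_\theta\to1$ as $\theta\to1$.

Represent mutation as the addition of independent random elements of $\mathbf Z_\alpha$. At least $\ell$ mutations occur in the block with probability at most $(s\ell m)^\ell$. With fewer mutations, a block started from one of $x,y$ never contains the other.

Fix such mutations and the crossover arrays. For each of the at most $s^{sn}$ sequences of index vectors, the histories started from $x$ and $y$ are translates of each other, so (5) applies in every step. Sum over the sequences for which the starting creature is lost, using Hölder's inequality. Then average over mutations and arrays, using Jensen's inequality. With $A=a_\theta s^{s(1-\theta)}$, this yields
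$$\zeta'\le(s\ell m)^\ell+A^n\zeta^\theta\le C(n^\ell+A^n)\zeta^\vartheta.\tag{6}$$

*Part 4: A potential.* Put $\varepsilon=1/(2\alpha s\ell)$, and define
$$W(x)=0,\qquad W(c)=\varepsilon^{\Delta(c,y)}\quad(c\ne x).$$
Let $F(c)$ be the expectation of $W$ at the end of a complete block started from $c$. We claim that
$$F(c)\ge W(c)\quad\text{if }c\ne x,y\text{ and }m\le m_0.\tag{7}$$

Let $c'$ arise from $c$ by changing one letter to $\alpha-1$. Then $W(c')=W(c)/\varepsilon$ and $f(c')\ge f(c)$. With probability at least $sm/(2\alpha)$, the block contains exactly one mutation and this mutation produces $c'$. On this event only $c$ and $c'$ occur. We show that the expected frequency of $c'$, initially $1/s$, does not decrease.

Crossover preserves the expected frequency, because the law of the population after selection is invariant under permuting its creatures. For selection, suppose there are $k$ copies of $c'$, with $0<k<s$, each of relative weight $R\ge1$. Under $S$, the expected frequency increases by
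$$\frac{k(s-k)}s\,h(R),\qquad h(R)=\frac{R-1}{kR+s-k}.$$
Under $S^0$, the same formula holds with $R^s$ in place of $R$. We have
$$h(R^s)\le1-R^{-s}\le s(1-R^{-1})\le s^2h(R).$$
Since $\eta\le s^{-2}$, the increase under $S^1$ is non-negative too. The case $R=\infty$ follows by taking limits.

The block thus ends in $c'$ with probability at least $m/(2\alpha)$. It contains no mutation with probability at least $1-s\ell m$. Consequently
$$F(c)\ge(1-s\ell m)W(c)+\frac m{2\alpha\varepsilon}W(c)=W(c),$$
which is (7).

By (6) and (7), every $c\ne x$ satisfies
$$F(c)\ge W(c)(1-B\zeta^\vartheta),\qquad B=C(n^\ell+A^n).$$
For $m>m_0$, this is trivial, because (4) makes $B\zeta^\vartheta\ge1$ if $C$ is large enough. Furthermore, $F(x)\ge\varepsilon^\ell\zeta$, and $\varepsilon^\ell\zeta\le W(c)\zeta^\vartheta$ for $c\ne x$.

Let $v,v'$ be the expectations of $W$ before and after the block. The preceding bounds and Young's inequality give
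$$v'\ge v-(B+1)v\zeta^\vartheta+\varepsilon^\ell\zeta\ge v-Dv^{1+1/\gamma},\qquad D=CB^{1+1/\gamma}.\tag{8}$$
If $m\le m_0$, there is no mutation with probability at least $\frac12$. If $m>m_0$, we use (3). Hence we also have
$$v'\ge\min\{v/2,\ n^{-s}/C\}.\tag{9}$$

*Part 5: Summation.* Apply (8) if $Dv^{1/\gamma}\le\frac12$. Otherwise $v^{-1/\gamma}<2D$, and we apply (9). In both cases,
$$(v')^{-1/\gamma}\le v^{-1/\gamma}+\Gamma(n),\qquad\Gamma(n)=C\big((n^\ell+A^n)^{1+1/\gamma}+n^{s/\gamma}\big).$$
Initially $v=1$. After a complete block, the error is at least $v$. For the incomplete block, (9) holds with the final error in place of $v'$. The error $e$ conditional on the coins therefore satisfies
$$e^{-1/\gamma}\le C\Big(1+\sum_{\text{blocks}}\Gamma(n)\Big).$$

There are at most $T$ blocks, and their lengths are bounded by independent geometric variables with parameter $\eta$. Choose $\theta$ so close to 1 that $A^{1+1/\gamma}(1-\eta)<1$. Then $\Gamma$ has finite expectation under the geometric law, so $E[e^{-1/\gamma}]\le CT$. Jensen's inequality gives $E[e]\ge(CT)^{-\gamma}$. □

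### 3.3. Running time and population size

The constant in Theorem 3.2.1 deteriorates as $\ell$ and $s$ grow. We now fix the error and determine the dependence on these parameters. Consider algorithms with arbitrary non-decreasing scalings that satisfy at least one of the following conditions:

- All scalings are unbounded. This holds for the power laws with $g(t)>0$ used in [16].
- All crossovers are exchangeable.

Let $N=N(\alpha,\ell,s)$ be the least value of $sT$ for which such an algorithm has $\mathrm{err}_T(f)\le\frac1{10}$ for all $f$. For $z>1$, put
$$\Lambda(z)=\Big(\frac{\alpha-1}{1-z^{-1/\ell}}\Big)^\ell.$$

**Theorem 3.3.1.** *Let $s\le2^{\ell-1}$ and $R=3\ell\ln(\alpha\ell)$. Then we have:*

1. *Every algorithm as above satisfies*
$$\sup_f\mathrm{err}_T(f)\ge\frac13-\frac{sT}{2\Lambda(2s)}.$$
*In particular, $N\ge\frac13\Lambda(2s)$.*
2. *If $s\ge3R$, then $N\le4\Lambda(s/R)$. This bound is achieved by take-the-best without crossover at the constant mutation rate $1-(R/s)^{1/\ell}$.*

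**Proof.** *Part 1: Statement (2).* Write $\Lambda=\Lambda(s/R)$. The stated rate lies in $[1/(\ell+1),\frac12]$, so $s\le\Lambda\le((\alpha-1)(\ell+1))^\ell$. Put $T=\lceil3\Lambda/s\rceil$. Then $sT\le4\Lambda$ and $T\le\Lambda$. Iterating (2), we obtain
$$e_T\le e^{-sT/\Lambda}+Te^{-R}\le e^{-3}+\Lambda(\alpha\ell)^{-3\ell}<\tfrac1{10}.$$

*Part 2: The fitness function for statement (1).* Order the creatures strictly, with $x$ on top. Among the others, those farther from $x$ rank higher, and ties are broken arbitrarily. We assign values $v_1<v_2<\cdots$ from the bottom upwards.

A bounded scaling has a positive limit at infinity. If $v_1$ is large, all bounded $\phi_t$ with $t\le T$ are therefore almost constant on these values. We can then choose $v_2,v_3,\dots$ successively so that $\phi_t(v_{j+1})/\phi_t(v_j)$ is arbitrarily large for all unbounded $\phi_t$ with $t\le T$.

It thus suffices to treat the limiting process, in which each selection is either uniform resampling or take-the-best. Uniform resampling is an exchangeable crossover. Each take-the-best step produces a uniform population, and we call the stretch of time ending with it an *epoch*. Let $X_j$ be the creature selected at the end of epoch $j$.

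Lemma 2.2.1 applies to every epoch. For the first epoch, we regard the random initialization as a mutation at rate $1-1/\alpha$ of a uniformly chosen creature. All crossovers after the first epoch may be assumed exchangeable. Indeed, if all scalings are unbounded, they act only on uniform populations and have no effect.

*Part 3: A symmetric comparison process.* Define $Y_j$ by the same epochs, with the following rule at the end of each. Select $x$ if it is present, otherwise $y$ if it is present, and otherwise the first creature.

The processes can be coupled so that $\Delta(X_j,x)\ge\Delta(Y_j,x)$ for all $j$. To see this, use identical populations in the first epoch and Lemma 2.2.1(4) afterwards. If the population for $X$ contains $x$, then so does the population for $Y$. If it does not, $X_j$ is its farthest member from $x$. Hence it suffices to bound the probability that $Y$ ends in $x$.

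Put $p_0=1-(2s)^{-1/\ell}\le\frac12$. Call an epoch *hot* if its accumulated rate is at least $p_0$, and *cold* otherwise. By Lemma 2.2.1(3), a cold epoch produces both $x$ and $y$ with probability at most
$$s^2\Big(\frac{p_0(1-p_0)}{\alpha-1}\Big)^\ell=\frac s{2\Lambda(2s)}.$$
Modify $Y$ by choosing between $x$ and $y$ with a fair coin on this event. This changes its trajectory with probability at most $sT/(2\Lambda(2s))$. Cold epochs now commute with mirroring.

*Part 4: The odds never exceed two to one.* We show that the law $\nu$ of the modified process always satisfies
$$\nu(c)\le2\nu(\bar c)\quad\text{for all }c.\tag{10}$$
This holds initially and is preserved by cold epochs. In a hot epoch, transitions to creatures other than $x,y$ commute with mirroring. Only the new masses of $x$ and $y$ need to be checked.

A measure satisfying (10) is a non-negative combination of the measures $2\delta_c+\delta_{\bar c}$. Write $a,a',\beta$ for the quantities of Lemma 2.2.1 at $c$. The measure $2\delta_c+\delta_{\bar c}$ sends mass $2a+a'$ to $x$ and mass $2a'+a-3\beta$ to $y$. In a hot epoch, Lemma 2.2.1(2) gives $\beta\le a'/2$. Therefore
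$$2a+a'\le2(2a'+a-3\beta),\qquad2a'+a-3\beta\le2(2a+a').$$
This proves (10). Thus $\nu(x)\le\frac23$, and statement (1) follows. □

**Corollary 3.3.2.** *Fix $\alpha$, and let $\ell\to\infty$ with $s\le2^{\ell-1}$.*

1. *If $\ln s/\ln\ell\to\infty$, then $(\alpha-1)N^{-1/\ell}=(1+o(1))(1-s^{-1/\ell})$.*
2. *If $s\ge\ell^{1+\epsilon}$ for a fixed $\epsilon>0$, then $N^{1/\ell}=\Theta(\ell/\ln s)$.*

**Proof.** The ratios $\ln(2s)/\ln s$ and $\ln(s/R)/\ln s$ tend to 1 in the first case. They stay between positive constants in the second. Both claims follow because $z\mapsto1-e^{-z}$ is increasing and concave, vanishes at 0, and is of order $z$ on $[0,\ln2]$. □

**Remark 3.3.3.** Suppose instead that mutation changes at most one spot of the population per step, like single-spot mutation in [15, Section 3.2], and that all scalings are unbounded. Rank $y$ second in Part 2. In the limiting process, the uniform population of $y$ is then never left. Hence $\sup_f\mathrm{err}_T(f)\ge\alpha^{-s\ell}$ for every $T$.

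## 4. Additional extensions: the role of crossover

The function in Theorem 3.3.1 is chosen after the schedule and may take enormous values. We now show that, without crossover, one fixed function with values of $O(\ell\ln\ell)$ digits already forces the cost $\ell^{(1-o(1))\ell}$ when $\ln s=\ell^{o(1)}$.

Let $\alpha=2$ and $r=\lceil\ell/\ln\ell\rceil$. The first $\ell-r$ spots of a creature form its *head*, and the rest form its *tail*. A creature with constant head is a *plateau creature*. Its *sign* is $+1$ if the head consists of zeros and $-1$ if it consists of ones. With $\delta=\ell^{-2\ell}$, define
$$f_*(c)=\begin{cases}2+\delta&\text{if }c=x,\\2&\text{for all other plateau creatures},\\1&\text{otherwise.}\end{cases}$$

### 4.1. Algorithms without crossover

**Theorem 4.1.1.** *Let $\ell$ be sufficiently large, and suppose $M=10\ln(10s)/r\le\frac12$. Every power-law scaled algorithm without crossover satisfies*
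$$\mathrm{err}_T(f_*)\ge\tfrac25\qquad\text{whenever}\qquad sT\le\tfrac1{100}M^{-(\ell-r)}.$$
*If $\ln s=\ell^{o(1)}$, this bound on $sT$ equals $\ell^{(1-o(1))\ell}$.*

**Proof.** *Part 1: Two kinds of steps.* Note that $sT\le\ell^\ell$. Put $G=3\ell\log_2\ell$, and call a step *strong* if $g(t)\ge G$.

In strong steps, draw only plateau creatures whenever one is present. In all other steps, replace $f_*(x)$ by 2. These changes affect the trajectory with probability at most $s^2T2^{-G}+sTG\delta=o(1)$.

A *checkpoint* is a strong step in which the mutated population contains a plateau creature. Checkpoints cut time into *phases*. Within a phase, selection ignores tails and is invariant under complementing the head of any creature.

A phase following a checkpoint can therefore be generated as follows. First run the heads and the ancestry from a population with all signs $+1$. Then complement the head of every creature whose ancestor at the checkpoint had sign $-1$. Finally, mutate the tails independently along the lines of descent.

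Consequently, the checkpoint times do not depend on signs, on tails, or on the draws made at checkpoints. Given these times, the phases are independent. Call a phase *short* if it is not the first and its mutation rates sum to less than $M$. Call it *long* otherwise.

*Part 2: Short phases rarely change a sign.* Start a phase with all signs $+1$, and consider the steps during which the sum of rates stays below $M$. Let $h_t(u)$ be the probability that a single head, equal to $u$ at time $t$ and subject only to mutation, consists of ones at time $t$ or at a later one of these steps. Coupling by common redraws shows that $h_t$ is smallest at the zero head.

Until a head of ones appears, mutation preserves the expected population average of $h_t$. Selection cannot increase it, since it favours only zero heads. The stopped average is thus a supermartingale. Its initial value is at most $M^{\ell-r}$, because each spot of the head has to mutate. When a head of ones appears, its value is at least $1/s$.

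A sign change therefore has probability at most $sM^{\ell-r}$ for each starting time. We modify the process so that, at the end of a short phase, every plateau creature has its ancestor's sign. This affects the trajectory with probability at most $sTM^{\ell-r}\le\frac1{100}$ and leaves the checkpoint times unchanged.

*Part 3: A martingale.* Condition on the checkpoint times. We may assume that $T$ is the last of them, since otherwise the algorithm fails. Let $\psi_j$ be the mean sign after selection at checkpoint $j$.

Call selection at a checkpoint *blind* if it draws uniformly from the plateau creatures. Actual selection is blind whenever $x$ is absent. Under blind selection,
$$E[\psi_j\mid\text{history up to checkpoint }j-1]=b_j\psi_{j-1}$$
for a deterministic $b_j\in[-1,1]$. Indeed, by symmetry among positions, the ancestor of a randomly drawn plateau creature is uniform and independent of whether its sign has changed. We have $b_j=1$ for short phases. For the first phase, symmetry gives expectation zero, and we put $b_1=\psi_0=0$.

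Let $v_j=\prod_{i>j}b_i$ and $V_j=v_j\psi_j$. Under blind selection, $V_j$ is a martingale. The numbers $|v_j|$ are non-decreasing, and the last $v_j$ equals 1.

*Part 4: Comparing with blind selection.* Group each long phase with the short phases following it into a *round*. At the checkpoints of a round, $v_j$ has a constant value $v$.

Given the history before the round, run an actual and a blind version together. Let $H$ count the checkpoints at which the blind version has plateau creatures of both signs before selection. Once only one sign is present, it persists for the rest of the round. The final mean signs of the two versions can thus differ only if the blind version contains $x$ at one of these $H$ checkpoints.

Condition on all heads and lines of descent in the blind version. Every tail has undergone the mutations of a long phase. By (1), it consists of zeros with probability at most $e^{-rM/2}=(10s)^{-5}$. This also holds in the first round, where tails are uniformly distributed. The two final mean signs therefore differ with probability at most $\kappa E[H]$, where $\kappa=s(10s)^{-5}$.

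On the other hand, blind selection from plateau creatures of both signs gives $\psi_j$ a conditional variance of at least $s^{-2}$. In the blind version, the expectation of $V^2$ thus increases over the round by at least $v^2s^{-2}E[H]$. For the actual version, we conclude that
$$E[V_{\rm end}-V_{\rm start}]\le2\kappa E[H],\qquad E[V_{\rm end}^2-V_{\rm start}^2]\ge v^2(s^{-2}-\kappa)E[H].\tag{11}$$

Sum over the rounds with $|v|\ge\frac1{10}$. They form a final segment of the run, at whose beginning $|V|\le\frac1{10}$. Since $V^2\le1$ and $\kappa\le s^{-2}/2$, the second inequality in (11) gives $\sum E[H]\le200s^2$. The first then yields
$$E[\psi_{\rm last}]\le\tfrac1{10}+400\kappa s^2<0.11.$$
The last selection is take-the-best, so success implies $\psi_{\rm last}=1$. This has probability less than $0.555$. Adding the errors from Parts 1 and 2 proves the theorem. □

### 4.2. An algorithm with uniform crossover

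Crossover can protect a majority type, because a rare and distant type is broken up when it mates. This bistability is known from quasispecies theory [2]. We use it to hold the population on the correct plateau while selection is relaxed.

Let $s$ be even. Uniform crossover at rate $\frac12$ pairs consecutive creatures. Each pair is left unchanged with probability $\frac12$. Otherwise its letters are exchanged independently at each spot with probability $\frac12$.

**Theorem 4.2.1.** *There is an absolute constant $C_0$ with the following property. Let $s\ge C_0\ell$ be even. Use uniform crossover at rate $\frac12$ and mutation rate $\mu=1/(200\ell)$ throughout. Run two stages, each consisting of $5000^\ell$ cycles of $\ell$ steps:*

1. *In the first stage, use $g=\infty$ in the last step of each cycle and $g=2$ in the other steps.*
2. *In the second stage, always use $g=\infty$.*

*Then, on $f_*$, the final population consists of copies of $x$ with probability tending to 1 as $\ell\to\infty$.*

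**Proof.** Call a mutated population *good* if one draw of the ensuing selection has the following two properties. It fails to be a plateau creature of sign $+1$ with probability at most $0.1$, and it has sign $-1$ with probability at most $0.04$.

*Part 1: Good populations persist.* Given a good population, the next mutated population consists of $s/2$ independent, identically distributed pairs. Each child fails to be a plateau creature of sign $+1$ with probability at most
$$\tfrac12(0.1)+\tfrac12(0.2)+\ell\mu=0.155.$$
It has sign $-1$ with probability at most
$$\tfrac12(0.04)+\tfrac12\big(0.1^2+2^{-(\ell-r)}\big)+\mu=0.025+o(1).$$
Here $2^{-(\ell-r)}$ bounds the probability of obtaining a head of ones by crossover when one parent has sign $+1$.

By Hoeffding's inequality, the corresponding frequencies are at most $0.16$ and $0.03$, except with probability $2e^{-c_2s}$ for an absolute $c_2>0$. For any $g\ge2$, the next draw then has sign $-1$ with probability at most $0.03/0.84<0.036$. It lies off the plateaus with probability at most $0.16/(4\cdot0.84)<0.048$. The new population is therefore good.

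*Part 2: The first stage.* Each creature passes crossover unchanged with probability at least $\frac12$. Under $g=2$, it has at least $\frac15$ offspring in expectation. By (1), the accumulated mutation rate of a cycle is at least $1/400$.

From any starting population, the expected frequency of $x$ before the last selection of a cycle is thus at least $(2\cdot5\cdot400)^{-\ell}=4000^{-\ell}$. With at least this probability $x$ is present, and the population is good because the ensuing selection is take-the-best.

*Part 3: The second stage.* Until $x$ appears in a cycle, selection agrees with uniform selection among plateau creatures. Under the latter rule, each plateau creature has at least one offspring in expectation.

Start a cycle from a good population. Count only lines of sign $+1$ which avoid crossover and whose heads never mutate. It follows that $x$ appears during the cycle with probability at least
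$$0.9\cdot2^{-\ell}(1-\mu)^{\ell^2}400^{-r}\ge4000^{-\ell}.$$
It then fills the population, and is lost in any later step with probability at most $(\ell\mu)^s=200^{-s}$.

The total failure probability is at most
$$2\exp\big(-(5/4)^\ell\big)+2\ell\cdot5000^\ell\big(2e^{-c_2s}+200^{-s}\big).$$
This tends to zero if $C_0$ is sufficiently large. □

## 5. Conclusion

For the scaled genetic algorithms of Section 2, we have established the following.

1. Under power-law scaling, the best convergence exponent valid for all fitness functions is $\max\{s/\ell-1,0\}$. For $s>\ell$, it is attained with $\mu(t)\sim(\alpha-1)(\ell t)^{-1/\ell}$, a rate that depends on neither $s$ nor the stopping time.
2. Under the conditions of Theorem 3.3.1, a stopping time valid for all fitness functions costs between $\frac13\Lambda(2s)$ and $4\Lambda(s/R)$ evaluations. For fixed $\alpha$, a cost of $2^{O(\ell)}$ requires an exponentially large population.
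3. On the function $f_*$, uniform crossover with a linear population is faster by a factor $\ell^{(1-o(1))\ell}$ than every crossover-free power-law schedule with $\ln s=\ell^{o(1)}$.

The lower bounds do not cover selection by rank, schedules adapted during the run, or neighborhood-based mutation on large alphabets. We have not determined the optimal exponent for each individual fitness function. For non-fully positive mutation, which [16] singles out, we have shown only the negative statement in Remark 3.3.3.

## References

[1] H. Aytug, G.J. Koehler, Stopping criteria for finite length genetic algorithms, INFORMS J. Comput. 8 (1996) 183–191.

[2] M.C. Boerlijst, S. Bonhoeffer, M.A. Nowak, Viral quasi-species and recombination, Proc. R. Soc. Lond. B 263 (1996) 1577–1584.

[3] P.A. Borisovsky, A.V. Eremeev, Comparing evolutionary algorithms to the (1+1)-EA, Theoret. Comput. Sci. 403 (2008) 33–41.

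[4] A. Brandenberger, I. Doron-Arad, E. Mossel, Genetic algorithms with optimization guided operators, arXiv:2606.12279, 2026.

[5] O. Catoni, Rough large deviation estimates for simulated annealing: application to exponential schedules, Ann. Probab. 20 (1992) 1109–1146.

[6] R. Cerf, The dynamics of mutation-selection algorithms with large population sizes, Ann. Inst. H. Poincaré Probab. Statist. 32 (1996) 455–508.

[7] R. Cerf, Asymptotic convergence of genetic algorithms, Adv. Appl. Probab. 30 (1998) 521–550.

[8] R. Cerf, The quasispecies regime for the simple genetic algorithm with roulette-wheel selection, arXiv:1506.09081, 2015.

[9] T.E. Davis, J.C. Principe, A Markov chain framework for the simple genetic algorithm, Evol. Comput. 1 (1993) 269–288.

[10] S. Droste, T. Jansen, I. Wegener, On the analysis of the (1+1) evolutionary algorithm, Theoret. Comput. Sci. 276 (2002) 51–81.

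[11] T.E. Harris, A lower bound for the critical probability in a certain percolation process, Proc. Cambridge Philos. Soc. 56 (1960) 13–20.

[12] T. Jansen, I. Wegener, Real royal road functions—where crossover provably is essential, Discrete Appl. Math. 149 (2005) 111–125.

[13] J.E. Rowe, D. Sudholt, The choice of the offspring population size in the $(1,\lambda)$ evolutionary algorithm, Theoret. Comput. Sci. 545 (2014) 20–38.

[14] G. Rudolph, Convergence analysis of canonical genetic algorithms, IEEE Trans. Neural Networks 5 (1994) 96–101.

[15] L.M. Schmitt, Theory of genetic algorithms, Theoret. Comput. Sci. 259 (2001) 1–61.

[16] L.M. Schmitt, Theory of Genetic Algorithms II: models for genetic operators over the string-tensor representation of populations and convergence to global optima for arbitrary fitness function under scaling, Theoret. Comput. Sci. 310 (2004) 181–231.

[17] A. Trouvé, Rough large deviation estimates for the optimal convergence speed exponent of generalized simulated annealing algorithms, Ann. Inst. H. Poincaré Probab. Statist. 32 (1996) 299–348.
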